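\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\eps}{\varepsilon}
\newcommand{\Gcl}{G_{\mathrm{cl}}}
\newcommand{\cR}{\mathcal R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cV}{\mathcal V}
\newcommand{\bH}{\mathbb H}

\begin{document}
\begin{frontmatter}
\title{Sharp Performance--Robustness Trade-offs in Singular H-infinity Output Feedback Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
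Waki, Ebihara and Sebe expressed the optimal value $\gamma^*$ of the SISO $H_\infty$ output feedback problem through invariant zeros. When some zeros lie on the imaginary axis or at infinity, $\gamma^*$ may be approachable only by controllers whose stability margin tends to zero. We study the optimal value $\gamma^*(\eps)$ among controllers with margin at least $\eps$. For every SISO plant we prove that $\gamma^*(\eps)-\gamma^*$ either vanishes for small $\eps$ or has exact order $\eps^\alpha$, and we give the rational number $\alpha$ explicitly in terms of finitely many Pick matrices. For MIMO plants, with no assumption on dimensions, ranks or zeros, we prove $\gamma^*(\eps)-\gamma^*=O(\eps^{1/\nu})$. Here a boundary zero of multiplicity $r$ contributes $0$, $r-1$, $r$ or $2r-1$, according to which terms are active in the formula for $\gamma^*$, and $\nu$ is the largest contribution. These values are sharp. As an application, we determine the exponent for sensitivity minimization.
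\end{abstract}
\end{frontmatter}

\section{Introduction}
The $H_\infty$ control problem goes back to Zames \cite{Zames}. Its solutions by Riccati equations \cite{DGKF} and by linear matrix inequalities (LMIs) \cite{GA,IS} decide whether a given performance level can be achieved. Limitation analysis asks for the best level $\gamma^*$ itself. For plants whose four external signals are scalar, Waki, Ebihara and Sebe \cite[Theorem~1]{WES} showed that $\gamma^*$ is the largest of an eigenvalue $\hat\gamma$, built from the zeros in the open right half-plane, and the values of $|G_{zw}|$ at the zeros on the imaginary axis and at infinity.

Because of the latter zeros, $\gamma^*$ need not be attained, and \cite{WES} points out that nearly optimal controllers may be fragile. The formula for $\gamma^*$ does not tell how much performance is lost when fragile controllers are excluded. This paper determines the order of that loss.

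\subsection*{Contribution}
Consider a real generalized plant with signals of arbitrary dimensions,
\begin{equation}\label{plant}
\dot x=Ax+B_1w+B_2u,\quad z=C_1x+D_{11}w+D_{12}u,\quad y=C_2x+D_{21}w .
\end{equation}
Its four transfer matrices are $G_{zw},G_{zu},G_{yw},G_{yu}$. We call it SISO if $w,u,z,y$ are scalar. We assume only that $(A,B_2)$ is stabilizable, that $(C_2,A)$ is detectable, and that $G_{zu},G_{yw}\not\equiv0$. (If the last condition fails, the controller has no effect on the closed loop.) For an internally stabilizing controller $K$, let $\Gcl(K)$ be the closed-loop map and let
\begin{equation}\label{margin}
b(K)=\left\|\begin{pmatrix}I\\K\end{pmatrix}(I-G_{yu}K)^{-1}\begin{pmatrix}I&G_{yu}\end{pmatrix}\right\|_\infty^{-1}.
\end{equation}
This is the stability margin against perturbations of the plant or of the controller in the gap metric \cite{GS}. Define
\[
\gamma^*(\eps)=\inf\{\|\Gcl(K)\|_\infty: b(K)\ge\eps\},\qquad \gamma^*=\lim_{\eps\downarrow0}\gamma^*(\eps).
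\]

Let $\zeta_1,\dots,\zeta_J\in i\mathbb R\cup\{\infty\}$ be the distinct invariant zeros of $G_{zu}$ and $G_{yw}$ on the extended imaginary axis. We call them \emph{boundary zeros}. The main theorem uses three quantities, defined precisely in Section~\ref{sec:reform}.
\begin{itemize}
\item $r_j$ is the largest partial multiplicity of $\zeta_j$ in $G_{zu}$ plus the largest one in $G_{yw}$. For a SISO plant and $\zeta_j=\infty$, it is the relative degree of $G_{zu}G_{yw}$.
\item $\beta_j$ is the least closed-loop gain at the single frequency $\zeta_j$.
\item $\hat\gamma$ is the optimal value of the regular problem obtained by deleting the boundary zeros.
\end{itemize}
We use the conventions $1/0=\infty$ and $\eps^\infty=0$.

\begin{theorem}\label{thm:main}
We have $\gamma^*=\max\{\hat\gamma,\beta_1,\dots,\beta_J\}$. Moreover, there are constants $c,C>0$, depending only on the plant, such that the following hold for all small $\eps>0$.
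\begin{enumerate}
\item Let $\nu=\max\{0,\nu_1,\dots,\nu_J\}$, where $\nu_j$ is given by
\[
\begin{array}{c|cc}
 &\beta_j<\gamma^*&\beta_j=\gamma^*\\\hline
\hat\gamma<\gamma^*&0&r_j-1\\
\hat\gamma=\gamma^*&r_j&2r_j-1
\end{array}
\]
Then
\[
\gamma^*\le\gamma^*(\eps)\le\gamma^*+C\eps^{1/\nu}.
\]
The upper bound is achieved by controllers whose order is bounded independently of $\eps$. No entry of the table can be lowered, for any value of $r_j$.
\item For every SISO plant,
\[
\gamma^*+c\,\eps^\alpha\le\gamma^*(\eps)\le\gamma^*+C\eps^\alpha ,
\]
where $\alpha\in\mathbb Q_{>0}\cup\{\infty\}$ is given by \eqref{alpha3} or \eqref{alpha4} if $\gamma^*>0$, and by \eqref{alpha0} if $\gamma^*=0$.
\end{enumerate}
\end{theorem}

\begin{remark}
\begin{enumerate}
\item For a SISO plant, $\hat\gamma$ is the Nevanlinna--Pick value that \cite{WES} writes as an eigenvalue, and $\beta_j=|G_{zw}(\zeta_j)|$ if $\zeta_j$ is not an eigenvalue of $A$. Thus the formula of \cite{WES} is the limit $\eps\downarrow0$ of the second assertion. The identity for $\gamma^*$ is known in substance for MIMO plants as well. Our contribution is the two numbered assertions.
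\item The lower bound holds for controllers of every order.
\item Under a first-order nondegeneracy condition, $\alpha=1/\nu$ (Corollary~\ref{cor:generic}). Degenerate plants are nevertheless common. For sensitivity minimization with the plant $1/(s(s+1))$, for instance, $\nu=1$ and $\alpha=3$.
\end{enumerate}
\end{remark}

Put $\gamma_0=\max\{\hat\gamma,\beta_1,\dots,\beta_J\}$. The proof has four cases. The first two cover the first assertion and the last two cover the second.
\begin{description}
\item[Case 1] $\hat\gamma=\gamma_0$.
\item[Case 2] $\hat\gamma<\gamma_0$.
\item[Case 3] The plant is SISO, and the Pick matrices of Section~\ref{sec:pick} either remain positive definite or first fail to be so by having a negative eigenvalue.
\item[Case 4] The plant is SISO, and the first of these matrices that is not positive definite is positive semidefinite.
\end{description}

\subsection*{Why do different exponents appear?}
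The following picture is informal and is not used in the proofs. Suppose that a loss $\eta$ is allowed. If $\hat\gamma$ is active, the closed loop must follow an optimal solution of the regular problem outside a band of width $\eta$ around $\zeta_j$. A transition within that band costs a gain $\eta^{-r_j}$. If $\beta_j$ is active, the closed loop must leave its extreme value at $\zeta_j$ with a slope that the plant may not permit. Correcting a slope of size one costs a gain $\eta^{1-r_j}$. If both are active, the slope to be corrected is $1/\eta$. This requires a second band, of width $\eta^2$, and a gain $\eta^{1-2r_j}$.

\subsection*{Related work}
Boundary zeros in scalar problems were treated by roll-off arguments in \cite{ZF,Vid}. Scherer \cite{Scherer} characterized the achievable levels of MIMO plants without assumptions on zeros; see also \cite{XAM}. Noniterative formulas under geometric conditions are given in \cite{CSL,ChenBook}, and formulas for sensitivity functions in \cite{JChen}. Regularization produces suboptimal controllers for singular problems \cite{GK}. These works concern $\gamma^*$ or a fixed level above it. To our knowledge, the order of $\gamma^*(\eps)-\gamma^*$ has not been determined before, even for SISO plants. Rates of a related kind are known for LMI error bounds \cite{Sturm} and for constrained approximation in $H^2$ \cite{BGLP}.

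The closest work to the second assertion is the theory of boundary Nevanlinna--Pick interpolation \cite{Sarason,BK,Bol,ALY}. It decides whether interpolation data are solvable, which corresponds to $\alpha=\infty$. We take from it the boundary Pick matrices, the role of the first nonreal Taylor coefficient, and the rational function attached to a singular Pick matrix. Our theorem measures how far unsolvable data are from being solvable. Its lower bound in Case~4 is a quantitative form of boundary rigidity, in the spirit of Julia's lemma and \cite{BuK}. We also use matrix balls \cite{Parrott,DKW}, the duality of moment problems \cite{KN}, and cut-offs made from peak functions, as in \cite[Lemma~4.3]{ALY}.

\subsection*{Organization of this paper}
Section~\ref{sec:prelim} states two lemmas on matrices, and Section~\ref{sec:reform} turns the margin constraint into approximate interpolation. Cases~1 and~2 occupy Sections~\ref{sec:c1} and~\ref{sec:c2}. Section~\ref{sec:pick} introduces the Pick matrices, and Sections~\ref{sec:c3} and~\ref{sec:c4} treat Cases~3 and~4. Section~\ref{sec:app} proves the sharpness of the table and treats the sensitivity function. The technical lemmas are proved in the appendix.

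\subsection*{Notation and symbols}
$\|\cdot\|$ is the largest singular value of a matrix, and its supremum for a matrix function. $H^\infty$ consists of the bounded analytic functions on the unit disc, and $\cR$ of the rational ones among them. Complex coefficients and matrix values are allowed. $\bH$ is the open upper half-plane, and $f^\#(z)=\overline{f(\bar z)}$. We call $f$ \emph{real} if $f=f^\#$. The letters $c,C$ and the constants in $O(\cdot)$ are positive, may change from line to line, and do not depend on the small parameters. A \emph{density} is a smooth, compactly supported function $v\ge0$ on $\mathbb R$. Its Cauchy transform
\[
\cC[v](z)=\frac1\pi\int\frac{v(t)}{t-z}\,dt
\]
is bounded and smooth on $\overline\bH$, has nonnegative imaginary part, and satisfies $\im\cC[v]=v$ on $\mathbb R$.

\section{Preliminaries}\label{sec:prelim}
Both lemmas below are proved in \ref{app}. The first is classical in substance \cite{DKW}.

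\begin{lemma}\label{lem:ball}
Let $T_0,U,V$ be matrices, with $U$ injective and $V$ surjective. Put $\cK=\{Y:\|T_0+UYV\|\le\gamma\}$.
\begin{enumerate}
\item If $\cK\ne\emptyset$, there is a matrix $Y_c$ such that $\cK-Y_c$ is convex and invariant under multiplication by complex scalars of modulus at most one.
\item If $\|T_0\|<\gamma$, there are matrices $L,R,D$ with $\|D\|<1$ such that
\[
\cK=\{L\Phi(I+D\Phi)^{-1}R:\|\Phi\|\le1\}.
\]
If $T_0,U,V\in\cR$ satisfy these hypotheses at every point of the unit circle, then $L,R,D$ can be chosen rational, without poles on the circle.
\end{enumerate}
\end{lemma}

The second lemma allows us to add two perturbations, each of which respects a norm bound.

\begin{lemma}\label{lem:glue}
Let $\|T_0\|\le\gamma$. There is a constant $C$ such that $\|T_0+E_1\|\le\gamma$ and $\|T_0+E_2\|\le\gamma$ imply
$\|T_0+E_1+E_2\|\le\gamma+C\|E_1\|\|E_2\|$.
\end{lemma}

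\section{The margin-constrained problem and its reformulation}\label{sec:reform}
\subsection{Model matching and boundary zeros}
We pass to the unit disc by $\xi=(s-1)/(s+1)$ and keep the names of all functions and points. Choose $F,L$ such that $A+B_2F$ and $A+LC_2$ are Hurwitz. By the Youla parametrization \cite[Chapter~12]{ZDG}, the stabilizing controllers correspond to the real $Q\in\cR$, and
\[
\Gcl(K)=T_1+T_2QT_3,\qquad T_1,T_2,T_3\in\cR .
\]
The order of $K$ is at most that of the plant plus that of $Q$. The factor $T_2$ has the realization $(A+B_2F,B_2,C_1+D_{12}F,D_{12})$, and $T_3$ has the realization $(A+LC_2,B_1+LD_{21},C_2,D_{21})$. Their zeros in the closed disc are therefore the invariant zeros of $G_{zu}$ and $G_{yw}$ there, with the same partial multiplicities.

The matrix in \eqref{margin} equals $H_0+\binom NM Q\,(\tilde M\ \ \tilde N)$, where $H_0\in\cR$ is fixed and $G_{yu}=NM^{-1}=\tilde M^{-1}\tilde N$ are coprime factorizations. By coprimeness, the factors on either side of $Q$ have one-sided inverses in $\cR$. Also $b(K)\le1$. Hence
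\begin{equation}\label{bQ}
c(1+\|Q\|)\le1/b(K)\le C(1+\|Q\|).
\end{equation}

Take the Smith forms of $T_2$ and $T_3$ over the real functions in $\cR$, and split off the zeros on the circle. This gives
\[
T_2=U\Pi_1W_1,\qquad T_3=W_2\Pi_2V .
\]
Here $\Pi_1,\Pi_2$ are nonsingular diagonal polynomial matrices with all zeros on the circle, $W_1$ is right invertible and $W_2$ is left invertible over $\cR$, and $U,V\in\cR$ have full column rank and full row rank, respectively, everywhere on the circle. Put
\[
T(X)=T_1+UXV .
\]
The entry $X_{ab}$ is \emph{pinned at $\zeta_j$} if $\pi_{ab}=(\Pi_1)_{aa}(\Pi_2)_{bb}$ vanishes at $\zeta_j$. The largest order of such a zero is $r_j$. Define
\[
\hat\gamma=\inf_{X\in\cR}\|T(X)\|,\qquad
\beta_j=\min_X\|T_1(\zeta_j)+U(\zeta_j)XV(\zeta_j)\| .
\]
The minimum is over the constant matrices whose entries pinned at $\zeta_j$ are zero. Let $X_j$ be a minimizer. Equivalently, $\beta_j$ is the minimum of $\|(T_1+T_2QT_3)(\zeta_j)\|$ over constant $Q$. By Parrott's theorem \cite{Parrott}, it is the larger of the norm of $T_1(\zeta_j)$ on $\ker T_3(\zeta_j)$ and the norm of $T_1(\zeta_j)^*$ on $\ker T_2(\zeta_j)^*$. Clearly $\gamma^*\ge\gamma_0$.

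\begin{lemma}\label{lem:red}
Let $\Gamma(\eps)=\inf\{\|T(\Pi_1Q\Pi_2)\|:Q\in H^\infty,\ \|Q\|\le1/\eps\}$.
\begin{enumerate}
\item This infimum is unchanged if $Q$ is restricted to real elements of $\cR$, and $\Gamma(c\eps)\le\gamma^*(\eps)\le\Gamma(C\eps)$ for small $\eps$.
\item There is $X^\circ\in\cR$ with $\|T(X^\circ)\|=\hat\gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Replace $Q(\xi)$ by $Q(\rho\xi)$. The new closed loop differs from the dilation of the old one by $o(1)$, uniformly as $\rho\uparrow1$, and $Q(\rho\xi)$ is a uniform limit of polynomials. Passing from $Q$ to $(Q+Q^\#)/2$ increases neither norm and at most doubles the degree. The inequalities follow from \eqref{bQ} and the one-sided inverses of $W_1,W_2$.

For the second assertion, the stabilizing controllers of the stable plant $\left(\begin{smallmatrix}T_1&U\\V&0\end{smallmatrix}\right)$ are the real $X\in\cR$. Every level above the infimum is achieved by a controller whose order is at most that of the plant \cite{GA,IS}. So there is a minimizing sequence of bounded degree, and it is bounded in norm by the rank conditions on $U,V$. A subsequence converges locally uniformly in the open disc. The limit is rational and bounded, and it is a minimizer.
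\end{proof}

It therefore suffices to prove the estimates of Theorem~\ref{thm:main} for $\Gamma$.

\subsection{Reduction to approximate interpolation}
For $0<\eta,\eps\le1$, put
\[
\sigma_j=(\eta\eps)^{1/r_j},\qquad s_j=1-\bar\zeta_j\xi .
\]
Then $\re s_j\ge0$ and $|s_j|=|\xi-\zeta_j|$ on the closed disc. A function is \emph{negligible at $\zeta_j$} if it is $O(\eta+|s_j|^{r_j}/\eps)$ on a fixed neighborhood of $\zeta_j$ in the disc. This bound equals $\eta(1+(|s_j|/\sigma_j)^{r_j})$. Hence, for $0\le p\le r_j$,
\begin{equation}\label{negl}
\eta(|s_j|/\sigma_j)^p\text{ is negligible, and so is }|s_j|^p\text{ if }\sigma_j^p\le\eta .
\end{equation}
For $p<r_j$, the condition $\sigma_j^p\le\eta$ means $\eta\ge\eps^{p/(r_j-p)}$. For $p=r_j$ it always holds.

\begin{lemma}\label{lem:flat}
Fix $\gamma$. Suppose that $X\in H^\infty$ satisfies $\|T(X)\|\le\gamma+O(\eta)$, and that for each $j$ the entries pinned at $\zeta_j$ are negligible at $\zeta_j$. Then there is $Q\in H^\infty$ with
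\[
\|Q\|=O(1/\eps),\qquad\|T(\Pi_1Q\Pi_2)\|\le\gamma+O(\eta).
\]
If $X$ is rational of bounded degree, so is $Q$.
\end{lemma}
\begin{proof}
We have $\|X\|=O(1)$, so the estimates on the pinned entries hold on the whole disc. Let
\[
\chi_j=\Bigl(1-\Bigl(\frac{\sigma_j}{\sigma_j+s_j}\Bigr)^{r_j}\Bigr)^{r_j}.
\]
Since $|\sigma_j+s_j|\ge\max\{\sigma_j,|s_j|\}$,
\[
|\chi_j|\le C\min\{1,|s_j|/\sigma_j\}^{r_j},\qquad|1-\chi_j|\le C\min\{1,\sigma_j/|s_j|\}^{r_j}.
\]
If $X_{ab}$ is pinned at $\zeta_j$, it follows that $(1-\chi_j)X_{ab}=O(\eta)$ and $\chi_jX_{ab}=O(|s_j|^{r_j}/\eps)$. Set $Q_{ab}=\pi_{ab}^{-1}X_{ab}\prod\chi_j$, where the product is over those $j$ at which $X_{ab}$ is pinned. Then $Q=O(1/\eps)$ and $\Pi_1Q\Pi_2-X=O(\eta)$.
\end{proof}

\section{Analysis of Case 1}\label{sec:c1}
If $J=0$, Lemma~\ref{lem:red} gives an optimal controller, and Theorem~\ref{thm:main} holds with $\nu=0$ and $\alpha=\infty$. From now on $J\ge1$. The next theorem does not assume $\hat\gamma=\gamma_0$, so it is also available in Case~2.

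\begin{theorem}\label{thm:c1}
Let $\nu'_j=r_j$ if $\beta_j<\gamma_0$ and $\nu'_j=2r_j-1$ otherwise, and let $\nu'=\max_j\nu'_j$. For $0<\eta\le1$ there is $Q\in\cR$, of degree bounded independently of $\eta$, with
\[
\|Q\|=O(\eta^{-\nu'}),\qquad\|T(\Pi_1Q\Pi_2)\|\le\gamma_0+O(\eta).
\]
In particular, $\gamma^*=\gamma_0$, and the bound in the first assertion of Theorem~\ref{thm:main} holds in Case~1.
\end{theorem}
\begin{proof}
The set $\cK_j=\{Y:\|T_1(\zeta_j)+U(\zeta_j)YV(\zeta_j)\|\le\gamma_0\}$ contains $X_j$ and $X^\circ(\zeta_j)$. We join these two points by a rational function $Z_j$ that maps $\{\re s\ge0\}$ into $\cK_j$, with $Z_j(0)=X_j$ and $Z_j(\infty)=X^\circ(\zeta_j)$.

If $\beta_j=\gamma_0$, take the center $Y_c$ from Lemma~\ref{lem:ball} and put
\[
Z_j(s)=Y_c+\frac{X_j-Y_c}{(1+s)^2}+\frac{s^2\,(X^\circ(\zeta_j)-Y_c)}{(1+s)^2}.
\]
The values lie in $\cK_j$ because $1+|s|^2\le|1+s|^2$, and $Z_j(s)-X_j=O(|s|)$.

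If $\beta_j<\gamma_0$, apply the second part of Lemma~\ref{lem:ball} with base point $X_j$ to write $X^\circ(\zeta_j)=X_j+L\Phi(I+D\Phi)^{-1}R$. Define $Z_j(s)$ by replacing $\Phi$ with $(s/(1+s))^{r_j}\Phi$. Then $Z_j(s)-X_j=O(|s|^{r_j})$.

Now put
\[
X=X^\circ+\sum_jY_j,\qquad Y_j=Z_j(s_j/\eta)-X^\circ(\zeta_j)=O(\min\{1,\eta/|s_j|\}).
\]
Let $\zeta_j$ be a boundary zero nearest to $\xi$. Then $Y_l(\xi)=O(\eta)$ for $l\ne j$. Replacing $U,V$ by their values at $\zeta_j$ changes $UY_jV$ by $O(|s_j|\,\|Y_j(\xi)\|)=O(\eta)$. Hence
\[
T(X)(\xi)=T_0+E_1+E_2+O(\eta),
\]
where $T_0=T(X^\circ)(\zeta_j)$, $E_1=T(X^\circ)(\xi)-T_0$ and $E_2=U(\zeta_j)Y_j(\xi)V(\zeta_j)$. Both $T_0+E_1$ and $T_0+E_2$ have norm at most $\gamma_0$. Since $E_1=O(|s_j|)$, we have $\|E_1\|\|E_2\|=O(\eta)$. Lemma~\ref{lem:glue} gives $\|T(X)\|\le\gamma_0+O(\eta)$.

Near $\zeta_j$ we have $X-X_j=Z_j(s_j/\eta)-X_j+O(\eta+|s_j|)$. With $r=r_j$,
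\[
|s_j|\le\eta+|s_j|^r\eta^{-r},\qquad|s_j|/\eta\le\eta+|s_j|^r\eta^{1-2r}.
\]
So the pinned entries are negligible for $\eps=\eta^{\nu'}$, and Lemma~\ref{lem:flat} applies.
\end{proof}

\section{Analysis of Case 2}\label{sec:c2}
\begin{theorem}\label{thm:c2}
The bound in the first assertion of Theorem~\ref{thm:main} holds if $\hat\gamma<\gamma^*$. If $\nu=0$, then $\gamma^*$ is attained.
\end{theorem}
\begin{proof}
Call $j$ \emph{active} if $\beta_j=\gamma^*$. Delete the active zeros from $\Pi_1,\Pi_2$, and apply Theorem~\ref{thm:c1} with a fixed small $\eta$ to the remaining data. (If no zero remains, take $X^\circ$.) We obtain $X'\in\cR$ with $\|T(X')\|<\gamma^*$ such that $X'_{ab}/\pi_{ab}$ has no pole at an inactive zero. The cut-offs in Lemma~\ref{lem:flat} in fact make the entries pinned at an inactive $\zeta_j$ vanish there to order $r_j$.

Apply the second part of Lemma~\ref{lem:ball} along the circle, with $T_0=T(X')$ and $\gamma=\gamma^*$. Choose a finite Blaschke product $\vartheta$ with $\vartheta L,\vartheta R,\vartheta D\in\cR$. For active $j$, let $\Phi_j$ be a contraction that represents $X_j-X'(\zeta_j)$ at the point $\zeta_j$.

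Put $p_j=\prod_{l\ne j}(\xi-\zeta_l)^{r_l}$. By the Fej\'er--Riesz theorem there is a polynomial $p$, without zeros in the closed disc, such that $|p|^2=\sum_{j=1}^J|p_j|^2$ on the circle. Let $\varphi_j$ be the unimodular multiple of $(\vartheta p_j/p)^2$ with $\varphi_j(\zeta_j)=1$. Then $\sum_j|\varphi_j|=1$ on the circle, so $\Phi=\sum_{j\text{ active}}\varphi_j\Phi_j$ is contractive. Define
\[
X=X'+L\Phi(I+D\Phi)^{-1}R .
\]
We have $D\Phi\in\cR$, $\|D\Phi\|<1$ and $\Phi/\vartheta^2\in\cR$. Hence $X\in\cR$, and $\|T(X)\|\le\gamma^*$.

At an inactive zero the pinned entries are $O(|s_j|^{r_j})$, because $\Phi$ is. At an active zero $X(\zeta_j)=X_j$, so they are $O(|s_j|)$. If $\nu=0$, then $\Pi_1^{-1}X\Pi_2^{-1}\in\cR$ gives an optimal controller. Otherwise the pinned entries are negligible for $\eps=\eta^\nu$ by \eqref{negl}, and Lemma~\ref{lem:flat} applies.
\end{proof}

\section{Pick matrices of a SISO plant}\label{sec:pick}
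In the rest of the paper the plant is SISO. We first dispose of $\gamma^*=0$. In that case let $k_j=\min\{r_j,\ord_{\zeta_j}T_1\}$, which is at least $1$. Then
\begin{equation}\label{alpha0}
\alpha=\min_j\frac{k_j}{r_j-k_j}.
\end{equation}
The upper bound follows from Lemma~\ref{lem:flat} and \eqref{negl} applied to $X^\circ=-T_1/(UV)$. If all $k_j=r_j$, this $X^\circ$ is itself divisible by $\Pi_1\Pi_2$. For the lower bound, let $k_j<r_j$. A closed loop with $\|Q\|\le1/\eps$ has modulus at least $c|s_j|^{k_j}-C|s_j|^{r_j}/\eps$ near $\zeta_j$. Take for $|s_j|$ a small multiple of $\eps^{1/(r_j-k_j)}$.

\subsection{Definition of the critical level}
Let $\gamma^*>0$. Map the disc conformally onto $\bH$ so that the $\zeta_j$ become finite real points $x_j$. From now on $z$ denotes the variable in $\bH$. Let $\theta$ be the monic polynomial whose roots are the zeros of $UV$ in $\bH$, with multiplicity. These roots and the $x_j$ are the \emph{nodes}. The \emph{interior data} of a function are its Taylor coefficients at the roots of $\theta$, of orders below the multiplicities.

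Choose a M\"obius map $\cM$ of the disc of radius $\gamma^*$ onto $\bH$ such that
\[
\psi=\cM\circ T_1
\]
is finite at all nodes. Let $e_j$ be the smaller of $r_j$ and the order of vanishing of $\im\psi(t)$, $t\in\mathbb R$, at $x_j$. We call $x_j$ \emph{dissipative} if $e_j<r_j$ and $\im\psi>0$ on a punctured real neighborhood of $x_j$. Then $e_j$ is even. Put
\[
\tau=\min\bigl(\{1\}\cup\{e_j/r_j:x_j\text{ is not dissipative}\}\bigr).
\]
Since $\beta_j\le\gamma^*$, a node with $e_j=0$ is dissipative. Thus $\tau>0$.

For $\mathbf m=(m_1,\dots,m_J)$, define
\[
\Delta_{\mathbf m}=\theta\theta^\#\prod_j(z-x_j)^{m_j},\qquad
\cV(\mathbf m)=\{p/\Delta_{\mathbf m}:p\in\mathbb R[z],\ \deg p<\deg\Delta_{\mathbf m}\},
\]
and for $R\in\cV(\mathbf m)$ put
\[
L_f(R)=2\re\sum_{\theta(a)=0}\Res_a(Rf)+\re\sum_j\Res_{x_j}(Rf).
\]
If $f$ is only smooth at $x_j$, the residue is computed from its Taylor expansion. For a real polynomial $q$, $L_q(R)$ is the sum of all residues of $Rq$. This is a nondegenerate pairing between $\cV(\mathbf m)$ and the real polynomials of degree below $\deg\Delta_{\mathbf m}$.

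For $0\le\ell\le1$, let $n_j(\ell)$ be the number of odd integers $p\ge1$ with $p\le\ell r_j$ and $p<e_j$. The \emph{Pick matrix} $P(\ell)$ is the matrix of the Hermitian form
\[
h\mapsto L_\psi(hh^\#)
\]
on the strictly proper rational functions $h$ with denominator $\theta\prod_j(z-x_j)^{n_j(\ell)}$. The products $hh^\#$ are exactly the elements of $\cV(2\mathbf n(\ell))$ that are nonnegative on $\mathbb R$. An empty matrix counts as positive definite.

In the partial fraction basis, the entries of $P(\ell)$ are the Taylor coefficients of the Pick kernel $(\psi(u)-\psi^\#(v))/(u-v)$, with $u$ at a node and $v$ at the conjugate of a node. Near $x_j$, the function $\psi$ is here replaced by its Taylor polynomial of degree $2n_j(\ell)-1$, which is real. A change of $\cM$ multiplies the kernel by $f(u)f^\#(v)$, where $f$ is analytic and nonzero at the nodes. So it preserves the inertia of $P(\ell)$. It also preserves $e_j$ and dissipativity. By Pick's theorem, $P(0)\succeq0$, and $P(0)\succ0$ if and only if $\hat\gamma<\gamma^*$.

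Only finitely many matrices $P(\ell)$ occur. The \emph{critical level} is the rational number
\[
\lambda=\min\bigl(\{\tau\}\cup\{\ell:P(\ell)\not\succ0\}\bigr).
\]
The two remaining cases are precisely the following.
\begin{description}
\item[Case 3] $\lambda=\tau$, or $P(\lambda)\not\succeq0$.
\item[Case 4] $\lambda<\tau$, and $P(\lambda)$ is positive semidefinite, hence singular.
\end{description}
We will use the quantity
\[
\mu=\eta^{1-\lambda}\eps^{-\lambda}=\eta\,\sigma_j^{-\lambda r_j}\ \ge\eta .
\]
By \eqref{negl} and the definition of $n_j(\lambda)$,
\begin{equation}\label{mu}
\mu|z-x_j|^{\lambda r_j}\text{ is negligible},\qquad
\eta\,\sigma_j^{1-2n}\le\mu\quad\text{for }n\le n_j(\lambda).
\end{equation}

\subsection{Tools for upper and lower bounds}
\begin{lemma}\label{lem:transfer}
Let $\eta,\eps$ be small.
\begin{enumerate}
\item Let $F$ be analytic on $\bH$ with $\im F\ge0$. If $F-\psi$ has interior data $O(\eta)$ and is negligible at every $x_j$, then $\Gamma(c\eps)\le\gamma^*+O(\eta)$.
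\item If $\Gamma(\eps)<\gamma^*+\eta$, there is a rational function $F$, bounded and with $\im F>0$ on $\overline\bH$, such that $F-\psi$ has interior data $O(\eta)$ and
\begin{equation}\label{close}
|F-\psi|\le C(\eta+|z-x_j|^{r_j}/\eps)\qquad(z\in\overline\bH,\ |z-x_j|^{r_j}\le c\eps).
\end{equation}
Moreover, at every node $x_j$ that is not dissipative,
\begin{equation}\label{nondiss}
\sigma_j^{e_j}\le C\eta .
\end{equation}
Consequently $\eta\ge c\,\eps^{\tau/(1-\tau)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $\cM^{-1}\circ F$ has norm at most $\gamma^*$, and $\cM^{-1}$ is Lipschitz on a uniform neighborhood of $\overline\bH$. Subtract a polynomial in $\xi$ of size $O(\eta)$ so that the interior data become those of $T_1$. The result is $T(X)$ with $X\in H^\infty$ negligible at every $\zeta_j$, and Lemma~\ref{lem:flat} applies.

Conversely, take $Q\in\cR$ with $\|Q\|\le1/\eps$ whose closed loop $T$ has norm at most $\gamma^*+\eta$. Put $\tilde T=\gamma^*T/(\gamma^*+2\eta)$ and $F=\cM\circ\tilde T$. The stated estimates hold for $\tilde T-T_1$. They pass to $F-\psi$ because $\cM$ is analytic at the values of $T_1$ at the nodes.

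Inequality \eqref{nondiss} is trivial if $e_j=r_j$. Otherwise $\im\psi(t)\le-c|t-x_j|^{e_j}$ on one side of $x_j$. Use $\im F(t)>0$ and \eqref{close}, with $|t-x_j|$ a small multiple of $\eps^{1/(r_j-e_j)}$. This gives $\eta\ge c\,\eps^{e_j/(r_j-e_j)}$, which is \eqref{nondiss}.
\end{proof}

The next lemma, proved in \ref{app}, says that data with a positive definite Pick form remain solvable after small real perturbations. It holds for any nodes and any rational $\psi$ that is finite at them.

\begin{lemma}\label{lem:room}
Let $0\le m_j\le r_j$, with $m_j\le e_j$ unless $x_j$ is dissipative. Suppose that $L_\psi(R)>0$ for every nonzero $R\in\cV(\mathbf m)$ that is nonnegative on $\mathbb R$ and has pole order at most $e_j$ at each $x_j$. Then there are $c,C>0$ with the following property. For each real polynomial $q$ of degree below $\deg\Delta_{\mathbf m}$ with coefficients of modulus at most $c$, there is a density $v$ such that $\cC[v]-\psi-q$ has zero interior data and
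\[
|\cC[v]-\psi-q|\le C|z-x_j|^{m_j}\quad\text{near }x_j .
\]
These densities are convex combinations of finitely many fixed densities, each equal to $\im\psi$ near every dissipative node.
\end{lemma}

\begin{remark}\label{rem:room}
If $\lambda>0$, the hypotheses hold for $m_j=\lceil\lambda r_j\rceil$. The condition on $m_j$ follows from $\lambda\le\tau$. A function $R$ as in the lemma has even pole orders $2n_j$, with $2n_j-1<\lambda r_j$ and $2n_j-1<e_j$. So $R\in\cV(2\mathbf n(\ell))$ for some $\ell<\lambda$, and $P(\ell)\succ0$.
\end{remark}

\section{Analysis of Case 3}\label{sec:c3}
\begin{theorem}\label{thm:c3}
In Case 3, the second assertion of Theorem~\ref{thm:main} holds with
\begin{equation}\label{alpha3}
\alpha=\frac\lambda{1-\lambda}.
\end{equation}
\end{theorem}
\begin{proof}
Here $\lambda>0$, since $\tau>0$ and $P(0)\succeq0$. Lemma~\ref{lem:room} with $q=0$ gives $F=\cC[v]$ such that $F-\psi$ has zero interior data and is $O(|z-x_j|^{\lambda r_j})$ at each $x_j$. If $\lambda=1$, then $\cM^{-1}\circ F=T(\Pi_1Q\Pi_2)$ with $Q\in H^\infty$, so $\Gamma(\eps)=\gamma^*$ for small $\eps$. If $\lambda<1$, take $\eta=\eps^\alpha$, so that $\mu=1$. Then \eqref{mu} and Lemma~\ref{lem:transfer} give the upper bound.

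If $\lambda=\tau$, the lower bound is contained in Lemma~\ref{lem:transfer}. Otherwise there is a nonnegative $R\in\cV(2\mathbf n)$ with $L_\psi(R)<0$, where $n_j=n_j(\lambda)$. Let $\Gamma(\eps)<\gamma^*+\eta$ with $\eta,\eps$ small, and take $F$ from Lemma~\ref{lem:transfer}. We move the real poles of $R$ off the axis:
\[
R_\sigma=R\prod_j\Bigl(\frac{(z-x_j)^2}{(z-x_j)^2+\sigma_j^2}\Bigr)^{n_j}.
\]
Since $R_\sigma\ge0$ on $\mathbb R$ and $R_\sigma=O(z^{-2})$ at infinity,
\[
0\le\frac1\pi\int R_\sigma\im F\,dt=2\re\sum_{a\in\bH}\Res_a(R_\sigma F).
\]
On the circle $|z-x_j-i\sigma_j|=\sigma_j/2$ we have $R_\sigma=O(\sigma_j^{-2n_j})$ and $F-\psi=O(\eta)$. By \eqref{mu}, replacing $F$ by $\psi$ in the residues at the poles of $R_\sigma$ changes the sum by $O(\mu)$.

Near $x_j$, write $\psi=\psi_0+O(|z-x_j|^{e_j})$ with $\psi_0=(\psi+\psi^\#)/2$. The error contributes $O(\sigma_j^{e_j+1-2n_j})=o(1)$. The contribution of $\psi_0$ is the integral of $R_\sigma\psi_0/(2\pi i)$ over a fixed small circle around $x_j$, and it tends to $\re\Res_{x_j}(R\psi)$. The residues at the roots of $\theta$ converge as well. Hence
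\[
0\le L_\psi(R)+o(1)+O(\mu)\qquad(\eta,\eps\to0).
\]
So $\mu\ge c$, that is, $\eta\ge c\,\eps^{\lambda/(1-\lambda)}$.
\end{proof}

\section{Analysis of Case 4}\label{sec:c4}
A singular Pick matrix provides a real rational interpolant; compare \cite{BK,ALY}. The proof in \ref{app} constructs it.

\begin{lemma}\label{lem:F0}
In Case 4, for a suitable choice of $\cM$, there is a real rational function $F_0$ with the following properties. It has $\im F_0\ge0$ on $\bH$ and is finite at all $x_j$ and at $\infty$. The function $g=\psi-F_0$ has zero interior data. With
\[
k_j=\min\{r_j,\ord_{x_j}g\},\qquad n'_j=\min\{n_j(\lambda),\lfloor k_j/2\rfloor\},
\]
we have $\deg F_0<\deg\theta+\sum_jn'_j$.
\end{lemma}

Fix any such $F_0$. When one node is under discussion, we drop the index $j$ and translate $x_j$ to $0$. Write $g=\sum g_pz^p$. Since $F_0$ is real, $k\le e$, and $g_p$ is real for $p<e$. Let $m$ be the least odd integer greater than $k$. A node with $k<r$ is \emph{favorable} if $k$ is even or $\re g_k>0$.

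Put $\alpha_j=\infty$ if $k=r$. Otherwise let $\alpha_j$ be the largest of those of the following numbers whose condition holds:
\[
\begin{array}{ll}
a_1=\max\Bigl\{\dfrac k{r-k},\dfrac\lambda{1-\lambda}\Bigr\}&\text{always},\\[2.5ex]
a_2=\dfrac{m+\lambda r}{2r-m-\lambda r}&\text{if the node is favorable and }m\le r,\\[2.5ex]
a_3=\dfrac{2+\lambda}{1-\lambda}&\text{if it is favorable and }m=r+1,\\[2.5ex]
a_4=\dfrac{(r-e)^{-1}+\lambda}{1-\lambda}&\text{if it is favorable and dissipative, and }e=m-1 .
\end{array}
\]

\begin{theorem}\label{thm:c4}
In Case 4, the second assertion of Theorem~\ref{thm:main} holds with
\begin{equation}\label{alpha4}
\alpha=\min\Bigl\{\frac\tau{1-\tau},\ \alpha_1,\dots,\alpha_J\Bigr\}.
\end{equation}
\end{theorem}

Note that $\alpha\ge\lambda/(1-\lambda)$. Also $\alpha>0$, because $a_2$ applies when $k=0$. The numbers $a_2,a_3,a_4$ are chosen so that
\begin{equation}\label{equiv}
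\begin{gathered}
\eta\ge\eps^{a_2}\iff\mu\ge\sigma^m/\eta,\qquad
\eta\ge\eps^{a_3}\iff\mu\ge\eps^2,\\
\eta\ge\eps^{a_4}\iff\mu\ge\eps^{1/(r-e)} .
\end{gathered}
\end{equation}
The same equivalences hold with constant factors inserted on both sides.

\subsection{The upper bound}
We correct the mismatch $g$ at each node by a density of small mass.

\begin{lemma}\label{lem:layer}
Let $\lambda/(1-\lambda)<\alpha<\infty$, $\eta=\eps^\alpha$ and $\omega=c_0\mu$, where $c_0\in(0,1]$ is fixed. For small $\eps$ and each $j$, there are a density $v_j$ and a real polynomial $q_j$ of degree below $r_j$ such that $\cC[v_j]-g-q_j$ is negligible at $x_j$. The support of $v_j$ shrinks to $x_j$ as $\eps\to0$. The mass of $v_j$ and the coefficients of $q_j$ are bounded by $C\omega$, with $C$ independent of $c_0$.
\end{lemma}
\begin{proof}
The assumption on $\alpha$ gives $\omega\to0$. If $\alpha\le k/(r-k)$, then $g$ is negligible and we take $v_j=q_j=0$. Otherwise the node is favorable, and $\alpha\le a_i$ for an applicable $i\in\{2,3,4\}$. Write $k=2n+\kappa$ with $\kappa\in\{0,1\}$. Since $\alpha\le\tau/(1-\tau)$, the equality $k=e$ is now possible only at a dissipative node. So $g_k$ is real and positive if $\kappa=1$.

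We use two elementary facts. First, for a density $v$ supported in $[-1,1]$,
\begin{equation}\label{shift}
\cC[t^{2p}v]=z^{2p}\cC[v]+\text{a real polynomial of degree}<2p,
\end{equation}
and the coefficients of this polynomial are bounded by the mass of $v$. Second, fix a nonzero density $\phi$ supported in $[1,2]$, and let $b_p=\pi^{-1}\int\phi(t)t^{-p-1}dt>0$. For each $P$, uniformly on $\overline\bH$,
\begin{equation}\label{bump}
\cC[\phi(\pm t/d)]=\sum_{p<P}(\pm1)^{p+1}b_p\,(z/d)^p+O(|z/d|^P).
\end{equation}

\emph{The cases $i=2,3$.} If $\kappa=0$, put $v=b_0^{-1}|\re g_k|\,\phi(\pm t/\omega)$, with the sign of $\re g_k$. If $\kappa=1$, put $d=\sqrt\omega$ and
\begin{equation}\label{twobumps}
v=d\bigl(c_+\phi(t/d)+c_-\phi(-t/d)\bigr),
\end{equation}
where $(c_++c_-)b_1=g_k$ and $(c_+-c_-)b_2=d\re g_{k+1}$. Then $c_\pm>0$ for small $\eps$, and $\cC[v](0)$ is real and $O(\omega)$. In both cases $v$ has mass $O(\omega)$. Let $v_j=t^{2n}v$. By \eqref{shift} and \eqref{bump}, for a suitable $q_j$,
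\[
\cC[v_j]-g-q_j=O(|z|^m/\omega+|z|^e).
\]
If $i=3$, then $\kappa=1$ and $r=k+1$. We stop the expansion one term earlier and obtain the error $O(|z|^r/\sqrt\omega)$, which is negligible by \eqref{equiv}.

If $i=2$, then $|z|^m/\omega$ is negligible by \eqref{negl} and \eqref{equiv}. The term $|z|^e$ is negligible if $e\ge m$ or $\sigma^e\le\eta$. In the remaining situation the node is dissipative, $e=m-1$ and $\sigma<\eps^{1/(r-e)}$. Then
\[
\mu\ge\sigma^m/\eta=\eps\,\sigma^{m-r}\ge\eps^{1/(r-e)},
\]
so we may take $i=4$ instead.

\emph{The case $i=4$.} Now $\im g_e>0$. We claim that for each complex polynomial $h$ of degree below $r-e$ that is close enough to the constant $g_e$, there is a density $v_h$ with
\begin{equation}\label{vh}
\cC[v_h]=h+O(|z|^{r-e})\quad\text{on }\overline\bH,
\end{equation}
with uniform bounds on its support, its mass and the error. Apply Lemma~\ref{lem:room} to the constant function $g_e$, with $\theta=1$, the single node $0$ and multiplicity $r-e$. Its positivity hypothesis is vacuous. This proves the claim when $h-g_e$ is real, with densities equal to $\im g_e$ on a fixed interval around $0$. In general, add the function $\chi(t)\im(h(t)-g_e)$, where $\chi$ is a cut-off supported in that interval and equal to $1$ near $0$. This addition is small, so it preserves nonnegativity. It supplies the required imaginary parts of the Taylor coefficients. It changes the real parts only slightly, and we compensate for this through $q$ in Lemma~\ref{lem:room}. The claim follows.

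If $\kappa=0$, then $k=e$, and $g=z^eh_0(z)+O(|z|^r)$ for a polynomial $h_0$ of degree below $r-e$ with $h_0(0)=g_e$.

If $\kappa=1$, then $e=k+1$. We first use $t^{2n}$ times the density \eqref{twobumps}, now with $c_+=c_-=g_k/(2b_1)$ and $d=\Lambda\sqrt\omega$, where $\Lambda$ is a large constant. The even terms in \eqref{bump} cancel. Up to a real polynomial of size $O(\omega)$, the remaining mismatch is
\[
z^eh_0(z)+O(d^{\,k-r}|z|^r),\qquad\deg h_0<r-e,\quad h_0(0)=g_e .
\]
For $p\ge1$, the coefficient of $z^p$ in $h_0$ is $O(d^{-1-p})$. Also $d^{\,k-r}\le\omega^{e-r}$, because $r-e\ge1$.

In both cases $h(z)=h_0(\omega z)$ is close to $g_e$. Indeed, its nonconstant coefficients are $O(\omega)$ if $\kappa=0$, and $O(\omega^pd^{-1-p})=O(\Lambda^{-2})$ if $\kappa=1$. Add the density $t^ev_h(t/\omega)$. By \eqref{shift} and \eqref{vh}, the mismatch becomes a real polynomial of size $O(\omega)$ plus $O(\omega^{e-r}|z|^r)$. The latter term is negligible by \eqref{equiv}.
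\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:c4}]
If $\alpha=\infty$, then all $k_j=r_j$, and $\cM^{-1}\circ F_0$ yields an optimal controller. If $\alpha=\lambda/(1-\lambda)$, then $\lambda>0$, and the construction in Theorem~\ref{thm:c3} applies. Otherwise take the densities of Lemma~\ref{lem:layer} and let $f=\sum_j\cC[v_j]$. The interior data of $f$ are $O(\omega)$. Near $x_j$, the function $\sum_{l\ne j}\cC[v_l]$ is real, analytic and $O(\omega)$.

If $\lambda=0$, then $\omega\le\eta$, and Lemma~\ref{lem:transfer} applies to $F=F_0+f$.

If $\lambda>0$, let $m_j=\lceil\lambda r_j\rceil$. Let $q_0$ be the real polynomial of degree below $\deg\Delta_{\mathbf m}$ that has the interior data of $f$ and agrees with $q_j+\sum_{l\ne j}\cC[v_l]$ up to $O(|z-x_j|^{m_j})$ at each $x_j$. Its coefficients are bounded by $Cc_0\mu$. The function $F_0+f-\psi-q_0$ has zero interior data, and it is negligible at each $x_j$ by \eqref{mu}.

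Choose $c_0$ so small that Lemma~\ref{lem:room} and Remark~\ref{rem:room} apply to $q=-(1-\mu)q_0/\mu$. With the resulting density $v$, put
\[
F=(1-\mu)(F_0+f)+\mu\,\cC[v].
\]
Then $\im F\ge0$ and
\[
F-\psi=(1-\mu)(F_0+f-\psi-q_0)+\mu\,(\cC[v]-\psi-q).
\]
Both terms have zero interior data and are negligible, the second by \eqref{mu}. Lemma~\ref{lem:transfer} completes the proof.
\end{proof}

\subsection{The lower bound}
We show that a suitably weighted mass of $\im F$ is $O(\mu)$, and that a mismatch that is not negligible forces a definite amount of this mass.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:c4}]
Let $\Gamma(\eps)<\gamma^*+\eta$, and take $F$ from Lemma~\ref{lem:transfer}. Let $\Lambda>1$ be a large constant, to be fixed below. The constants in Steps 1 and 2 do not depend on $\Lambda$. We may assume that $\eps$, $\eta$ and $\mu$ are as small as we wish in terms of $\Lambda$, because $\mu\ge c$ already gives $\eta\ge c\,\eps^{\lambda/(1-\lambda)}\ge c\,\eps^\alpha$.

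\emph{Step 1: an upper bound on the mass.} Let $\cJ=\{j:\sigma_j^{k_j}\ge\Lambda\eta\}$. For $j\in\cJ$ we have $k_j<r_j$ and
\begin{equation}\label{dj}
d_j:=\eps^{1/(r_j-k_j)}\ge\Lambda^{1/r_j}\sigma_j .
\end{equation}
For $j\in\cJ$ write $k_j=2n_j+\kappa_j$ with $\kappa_j\in\{0,1\}$. For $j\notin\cJ$ put $n_j=n'_j$. Let $p_0$ be the monic denominator of $F_0$, and define
\[
R=\frac{p_0^2}{\theta\theta^\#\prod_j((z-x_j)^2+\sigma_j^2)^{n_j}},\qquad G=F-F_0 .
\]
Then $R\ge0$ on $\mathbb R$, and $R=O(z^{-2})$ at infinity by Lemma~\ref{lem:F0}. The product $RG$ has no real poles. Let $S$ be the sum of its principal parts in $\bH$, and put
\[
H=RG-S-S^\#.
\]
This rational function has no poles in $\overline\bH$, vanishes at infinity, and has imaginary part $R\im F$ on $\mathbb R$. Therefore
\[
H(z)=\int\frac{d\rho(t)}{t-z},\qquad d\rho=\frac1\pi R\im F\,dt\ge0 .
\]
Let $\cI$ be the total mass of $\rho$. It equals $\lim_{z\to\infty}z(S+S^\#)$.

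The principal parts at the roots of $\theta$ have coefficients $O(\eta)$. Let $S_j$ be the principal part at $x_j+i\sigma_j$. It is a Cauchy integral of $RG$ over the circle $\mathcal O_j$ of radius $\sigma_j/2$ around that point. By \eqref{close},
\[
\int_{\mathcal O_j}|RG|\,|dz|\le C\sigma_j^{1-2n_j}(\eta+\sigma_j^{k_j}).
\]
This is at most $C\Lambda\mu$ for $j\notin\cJ$, by \eqref{mu}, and at most $C\sigma_j^{1+\kappa_j}$ for $j\in\cJ$. Hence
\begin{equation}\label{massup}
\cI\le CW,\qquad W:=\Lambda\mu+\sum_{j\in\cJ}\sigma_j^{1+\kappa_j}.
\end{equation}
The number $W$ is as small as we wish. On a fixed disc around $x_j$, the part of $S+S^\#$ coming from the other nodes is real, analytic and $O(W)$.

\emph{Step 2: lower bounds on the mass.} Fix $j\in\cJ$, and put $E(y)=y^r/\eps+y^e$. We prove the following for a small constant $c_1$ and all large $\Lambda$.
\begin{itemize}
\item[(a)] If $k=e$, then the node is dissipative and $\cI\ge cd$.
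\item[(b)] If $k<e$, then the node is favorable and
\begin{equation}\label{masslow}
\cI\ge\frac c{1+E(y)/y^m}\qquad\text{for }2\sigma\le y\le c_1d .
\end{equation}
\end{itemize}
Near $0$ we have $R=R_1(z)(z^2+\sigma^2)^{-n}$. The function $R_1$ is real, analytic and uniformly bounded on a fixed disc, and $R_1(0)\ge c$.

Let $k=e$. For large $\Lambda$, the node is dissipative by \eqref{nondiss}, so $k=2n$. Take $y=c_1d$. By \eqref{close},
\[
G(iy)=g_k(iy)^k+O(y^{k+1}+c_1y^k),
\]
so $|RG(iy)|\ge c$. The terms $S_j(iy)$ and $S_j^\#(iy)$ are $O(\sigma/y)$, which is small by \eqref{dj}. The other terms are $O(W)$. Hence $c\le|H(iy)|\le\cI/y$, which proves (a).

Let $k<e$, and put $\tilde g=(g+g^\#)/2$. Since $\eta=\sigma^r/\eps$, inequality \eqref{close} shows that $G-\tilde g$ is $O(E(\sigma))$ on $\mathcal O_j$ and $O(E(y))$ at $iy$ and $2iy$. Its contribution to $RG-S_j-S_j^\#$ at these two points is
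\[
O\bigl(y^{-2n}E(y)+y^{-1}\sigma^{1-2n}E(\sigma)\bigr)=O(y^{-2n}E(y)),
\]
because $y^{-2n}E(y)$ increases with $y$. The contribution of $\tilde g$ is $R\tilde g$ minus its principal parts at $\pm i\sigma$. This is the Cauchy integral of $R\tilde g$ over a fixed circle around $0$. On a smaller fixed disc it therefore equals $R_1\tilde g/z^{2n}+O(\sigma^2)$. Including the other nodes, we obtain
\begin{equation}\label{Hexp}
H(z)=\hat H(z)+O(y^{-2n}E(y))\qquad(z=iy,\ 2iy),
\end{equation}
where $\hat H$ is real, analytic and uniformly bounded on a fixed disc. Its Taylor coefficient of order $\kappa$ is
\[
a=R_1(0)g_k+O(W),\qquad\text{so that }|a|\ge c .
\]
In the range of \eqref{masslow}, $E(y)/y^k\le c_1+y$ is small.

If $\kappa=0$, then \eqref{Hexp} gives $|H(iy)|\ge c$ and $\im H(iy)\le C(y+E(y)/y^k)$. By the Cauchy--Schwarz inequality,
\[
|H(iy)|^2\le\cI\int\frac{d\rho}{t^2+y^2}=\cI\,\frac{\im H(iy)}y .
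\]
This proves \eqref{masslow}, since $m=k+1$.

If $\kappa=1$, let $\Theta(y)=\int(t^2+y^2)^{-1}d\rho=\im H(iy)/y$. By \eqref{Hexp}, both $\Theta(y)$ and $\Theta(2y)$ equal $a+O(y^2+E(y)/y^k)$. As $\Theta\ge0$, we conclude that $g_k>0$ and $\Theta(2y)\ge c$. Furthermore,
\[
\Theta(2y)^2\le\cI\int\frac{d\rho}{(t^2+4y^2)^2}\le\cI\,\frac{\Theta(y)-\Theta(2y)}{3y^2}\le C\cI\Bigl(1+\frac{E(y)}{y^{k+2}}\Bigr).
\]
This proves (b), since $m=k+2$.

\emph{Step 3: comparison of the bounds.} By (a), and by (b) with $y=c_1d$, every $j\in\cJ$ satisfies
\begin{equation}\label{coarse}
\cI\ge c\,d_j^{1+\kappa_j}\ge c\,\Lambda^{1/r_j}\sigma_j^{1+\kappa_j}.
\end{equation}
Now fix $\Lambda$ so large that the sum over $\cJ$ in \eqref{massup} is absorbed by the left side. Then $\cI\le C\mu$.

Lemma~\ref{lem:transfer} gives $\eta\ge c\,\eps^{\tau/(1-\tau)}$. It remains to show $\eta\ge c\,\eps^{\alpha_j}$ whenever $k_j<r_j$. For this it suffices to obtain $\eta\ge c\,\eps^{a_i}$ for one applicable $i$. If $j\notin\cJ$, then $\sigma^k<\Lambda\eta$, and $i=1$ works. If $j\in\cJ$, the node is favorable, and we use \eqref{equiv}.
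\begin{itemize}
\item If $k=e$, then \eqref{coarse} gives $\mu\ge c\,\eps^{1/(r-e)}$. Take $i=4$.
\item If $m=r+1$, then $\kappa=1$ and $d=\eps$, so \eqref{coarse} gives $\mu\ge c\,\eps^2$. Take $i=3$.
\item Let $k<e$ and $m\le r$. Suppose that $e\ge m$, or that $\sigma^e\le\eta$, or that the node is not dissipative. Using \eqref{nondiss} in the last event, we get $E(2\sigma)\le C(\eta+\sigma^m)$. So \eqref{masslow} gives $\mu\ge c\min\{1,\sigma^m/\eta\}$. Since $\mu$ is small, $\mu\ge c\,\sigma^m/\eta$. Take $i=2$.
\item In the remaining situation the node is dissipative, $k<e=m-1$ and $\sigma<\eps^{1/(r-e)}$. For small $\eps$ we may put $y=2\eps^{1/(r-e)}$ in \eqref{masslow}. Then $E(y)\le Cy^e$, so $\mu\ge cy$. Take $i=4$.
\end{itemize}
Thus $\eta\ge c\,\eps^\alpha$.
\end{proof}

\section{Application of Theorem~\ref{thm:main} to limitation analysis}\label{sec:app}
\subsection{Sharpness of the general bound}
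\begin{corollary}\label{cor:generic}
Let the plant be SISO, with $\gamma^*>0$ and $\nu\ge1$. Then $\alpha=1/\nu$ if some $j$ with $\nu_j=\nu$ satisfies one of the following:
\begin{enumerate}
\item $\beta_j<\gamma^*$;
\item $\hat\gamma=\gamma^*=\beta_j$ and $F_0(x_j)\ne\psi(x_j)$;
\item $\hat\gamma<\gamma^*=\beta_j$ and $e_j=1$, that is, $|T_1|$ has nonzero slope at $\zeta_j$ along the circle.
\end{enumerate}
\end{corollary}
\begin{proof}
Theorems~\ref{thm:c1} and~\ref{thm:c2} give $\alpha\ge1/\nu$. Under the first two conditions $\hat\gamma=\gamma^*$, so we are in Case~4 with $\lambda=0$, $k_j=0$ and $m=1$. Then $\alpha_j=a_4=1/r_j$ under the first, and $\alpha_j=a_2=1/(2r_j-1)$ under the second. Under the third, $\tau\le1/r_j$, so $\alpha\le1/(r_j-1)$.
\end{proof}

\begin{example}
For $a>0$ and $r\ge1$, take a minimal realization of
\[
G_{zw}=\frac{1+2a-s}{1+s},\quad G_{zu}=\frac{s-1}{(s+1)^{r+1}},\quad G_{yw}=1,\quad G_{yu}=0 .
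\]
The only boundary zero is $\infty$, with $r_1=r$ and $\beta_1=1$. Also $\hat\gamma=G_{zw}(1)=a$. Thus $\gamma^*=\max\{a,1\}$ does not depend on $r$, whereas
\[
\alpha=\frac1r\quad(a>1),\qquad\alpha=\frac1{2r-1}\quad(a=1),\qquad\alpha=\frac1{r-1}\quad(a<1).
\]
The first two values follow from Corollary~\ref{cor:generic}. For $a=1$, the function $F_0$ corresponds to the constant closed loop $1$, while $G_{zw}(\infty)=-1$. If $a<1$ and $r=1$, then $\nu=0$. If $a<1$ and $r\ge2$, then $e_1=2$. In the disc, $G_{zw}=a-(1+a)\xi$, and $P(1/r)$ is congruent to the Pick matrix of this function at $\xi=0$ and $\xi=1$,
\[
\begin{pmatrix}1-a^2&1+a\\1+a&1+a\end{pmatrix}.
\]
Its determinant is $-a(1+a)^2<0$. So Case~3 applies with $\lambda=1/r$.
\end{example}

This example shows that no entry of the table can be lowered, and it completes the proof of Theorem~\ref{thm:main}.

\subsection{The sensitivity function}
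Let $\mathcal P\ne0$ be a strictly proper scalar plant, minimally realized, with no finite zeros on the imaginary axis. Put $z=y=\mathcal Pu+w$, so that $\Gcl=(1-\mathcal PK)^{-1}$. The value $\gamma^*$ for this problem is studied in \cite{JChen,WES}. Let $r$ be the relative degree of $\mathcal P$, and let $r_0$ be the largest multiplicity of a pole on the imaginary axis, with $r_0=0$ if there is none.

\begin{corollary}
The exponent depends only on $r$, $r_0$, and the presence of zeros and poles in the open right half-plane:
\[
\begin{array}{cc|cc}
\text{zeros}&\text{poles}&\gamma^*&\alpha\\\hline
\text{yes}&\text{yes}&\hat\gamma>1&1/\max\{r,r_0\}\\
\text{yes}&\text{no}&1&1/r_0\\
\text{no}&\text{yes}&1&1/(r-1)\\
\text{no}&\text{no}&1&(r+r_0)/(r_0(r-1))
\end{array}
\]
\end{corollary}
\begin{proof}
The function $T_1$ takes the value $1$ at the zeros of $\mathcal P$ in the closed right half-plane, including $\infty$, and the value $0$ at its poles there, in each case with the full multiplicity. So the node $\infty$ has $\beta=1$ and $e=r$. The poles on the axis have $\beta=0$ and $e=0$, and they are dissipative. Thus $\tau=1$.

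In the first row, $\hat\gamma>1$ by the maximum principle, and Corollary~\ref{cor:generic} applies. In the second row we are in Case~4 with $\lambda=0$ and $F_0\equiv\cM(1)$. The node $\infty$ has $k=r$, and a pole of multiplicity $r_j$ has $\alpha_j=1/r_j$.

In the last two rows $\hat\gamma=0$. If $r=1$, then $\lambda=1$ and $\alpha=\infty$. If $r\ge2$, the diagonal entry of $P(1/r)$ belonging to $\infty$ is zero, so $\lambda=1/r$. A pole in the open right half-plane gives a nonzero entry in the same row of the matrix, and Case~3 applies. Without such a pole, $P(1/r)=0$, and Case~4 applies with $F_0\equiv\cM(1)$. A pole of multiplicity $r_j$ then has $\alpha_j=a_4=(r+r_j)/(r_j(r-1))$.
\end{proof}

For the double integrator, for example, the least sensitivity peak among controllers with margin $\eps$ exceeds $1$ by a quantity of exact order $\eps^2$.

\section{Conclusion}
We determined, for every SISO generalized plant, the order of the performance lost by requiring a stability margin $\eps$. The formula of \cite{WES} is the limiting value of this trade-off. For MIMO plants we obtained an upper bound that depends only on the multiplicities of the boundary zeros and on which terms of the formula are active, and that is optimal given this information.

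Two questions are not settled here. We have not determined the leading constant of $\gamma^*(\eps)-\gamma^*$. We have also not determined the exact exponent of each individual MIMO plant, for which the directions of the zeros would have to enter the Pick matrices.

\appendix
\section{Proofs of technical lemmas}\label{app}

\subsection{Proof of Lemma~\ref{lem:ball}}
Write $\Psi(T)=\left(\begin{smallmatrix}\gamma I&T\\T^*&\gamma I\end{smallmatrix}\right)$, so that $\|T\|\le\gamma$ is equivalent to $\Psi(T)\succeq0$.

Let $\|T_0\|<\gamma$ and $N=\diag(U,V^*)$. Minimize the quadratic form of $\Psi(T_0)$ over the vectors $x$ with $N^*x$ prescribed. This shows that $Y\in\cK$ if and only if
\[
(N^*\Psi(T_0)^{-1}N)^{-1}+\begin{pmatrix}0&Y\\Y^*&0\end{pmatrix}\succeq0 .
\]
The first matrix is positive definite. Write its diagonal blocks as $L_1L_1^*$ and $R_1^*R_1$, with square factors, and its upper right block as $L_1SR_1$. Then $\|S\|<1$ and
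\begin{equation}\label{ballform}
\cK=\{Y:\|S+L_1^{-1}YR_1^{-1}\|\le1\}.
\end{equation}
The M\"obius map
\[
\Phi\mapsto S+(I-SS^*)^{1/2}\Phi(I+S^*\Phi)^{-1}(I-S^*S)^{1/2}
\]
is a bijection of the closed unit ball. Take square factors $L_2L_2^*=I-SS^*$ and $R_2^*R_2=I-S^*S$. They differ from the positive square roots by unitary matrices, which can be absorbed into $\Phi$. This gives the second assertion, with $L=L_1L_2$, $R=R_2R_1$ and $D=(R_2^*)^{-1}S^*L_2$. Here $\|D\|=\|S\|$. In the rational case, all four factored matrices are rational and positive definite on the circle, so they have rational spectral factors.

For the first assertion, translate so that $0\in\cK$. For each $\gamma'>\gamma$, \eqref{ballform} shows that the corresponding set has a center with the required property. These centers are bounded as $\gamma'\downarrow\gamma$, and any limit point is a center of $\cK$. \qed

\subsection{Proof of Lemma~\ref{lem:glue}}
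Split the space into the kernel and the range of $\Psi(T_0)$. For $\|E\|\le2c$, the block of $\Psi(T_0+E)$ on the range is positive definite. Its Schur complement $\Sigma(E)$ is a smooth function of $E$ with $\Sigma(0)=0$. If $\|E_1\|,\|E_2\|\le c$, then $\Sigma(E_1),\Sigma(E_2)\succeq0$ and
\[
\Sigma(E_1+E_2)=\Sigma(E_1)+\Sigma(E_2)+O(\|E_1\|\|E_2\|).
\]
Hence $\Psi(T_0+E_1+E_2)+C\|E_1\|\|E_2\|I\succeq0$, as claimed. If $\|E_2\|>c$, say, then $\|T_0+E_1+E_2\|\le\gamma+\|E_1\|\le\gamma+\|E_1\|\|E_2\|/c$. \qed

\subsection{Proof of Lemma~\ref{lem:room}}
Let $\mathcal D$ be the convex set of densities that equal $\im\psi$ near each dissipative node and vanish near the other $x_j$. For $v\in\mathcal D$, the Taylor coefficients of $\cC[v]-\psi$ at $x_j$ of order below $m_j$ are real. So there is a unique real polynomial $q_v$ of degree below $\deg\Delta_{\mathbf m}$ that has these coefficients and the interior data of $\cC[v]-\psi$. The map $v\mapsto q_v$ is affine. It suffices to show that $0$ is an interior point of its image, since a neighborhood of $0$ then lies in the convex hull of finitely many $q_v$.

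If this fails, separation gives a nonzero $R\in\cV(\mathbf m)$ with
\begin{equation}\label{sep}
L_{\cC[v]}(R)\ge L_\psi(R)\qquad(v\in\mathcal D).
\end{equation}
For a smooth real function $v'$ with compact support away from the $x_j$, the residue theorem gives $L_{\cC[v']}(R)=\pi^{-1}\int Rv'$. Arbitrarily large densities of this kind may be added to $v$. Hence $R\ge0$ on $\mathbb R$, and its pole order at $x_j$ is an even number $2n_j$.

Let $\chi$ be an even cut-off, equal to $1$ near $0$ and nonincreasing in $|t|$. For small $\delta$, put $v_\delta=\sum\chi((t-x_j)/\delta)\im\psi(t)$, the sum being over the dissipative nodes. Then $v_\delta\in\mathcal D$, and for $\delta<\delta_0$,
\[
L_{\cC[v_\delta]}(R)=L_{\cC[v_{\delta_0}]}(R)-\frac1\pi\int R\,(v_{\delta_0}-v_\delta)\,dt .
\]
If $2n_j>e_j$ at a dissipative node, this tends to $-\infty$ as $\delta\to0$, contrary to \eqref{sep}. So $2n_j\le e_j$ at all nodes.

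For $p<e_j$, the Taylor coefficient of $\cC[v_\delta]$ of order $p$ at $x_j$ is $\pi^{-1}\int v_\delta(t)(t-x_j)^{-p-1}dt$, which tends to $0$. The interior data tend to $0$ as well. Now \eqref{sep} gives $L_\psi(R)\le0$, contrary to the hypothesis. \qed

\subsection{Proof of Lemma~\ref{lem:F0}}
Let $\Delta=\Delta_{2\mathbf n(\lambda)}$, of degree $2N$. The functional $p\mapsto L_\psi(p/\Delta)$ is nonnegative on the nonnegative polynomials of degree at most $2N-2$. The dual of this cone is generated by the evaluations at points of $\mathbb R\cup\{\infty\}$, where $p(\infty)$ denotes the coefficient of $z^{2N-2}$ \cite{KN}. Hence
\[
L_\psi(p/\Delta)=\sum_lc_l\,p(t_l),\qquad c_l>0,
\]
with distinct points $t_l$. Since $P(\lambda)$ is singular, some nonzero nonnegative $p$ vanishes at all $t_l$. So there are at most $N-1$ of them. Define
\[
F_0=a+c_\infty z+\sum_{t_l\in\mathbb R,\ \Delta(t_l)\ne0}\frac{c_l}{\Delta(t_l)\,(t_l-z)},
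\]
where $a\in\mathbb R$ and $c_\infty\ge0$ is the weight at $\infty$. By the residue theorem,
\[
L_{\psi-F_0}(p/\Delta)=\sum_{\Delta(t_l)=0}c_l\,p(t_l)\qquad(\deg p\le2N-2).
\]
Choose $a$ so that this also holds for $p=z^{2N-1}$.

The pairing is nondegenerate, and the Taylor coefficients of $\psi$ at $x_j$ of order below $2n_j(\lambda)$ are real. Therefore $\psi-F_0$ has zero interior data. At a node with $n_j(\lambda)\ge1$, it vanishes to order at least $2n_j(\lambda)-1$ if $x_j$ is one of the $t_l$, and to order at least $2n_j(\lambda)$ otherwise. If $N_0$ of the $t_l$ are roots of $\Delta$, then $\deg F_0\le N-1-N_0$.

Finally, compose $\psi$ and $F_0$ with an automorphism of $\bH$ that makes both finite at the nodes and makes $F_0$ finite at $\infty$. This is a change of $\cM$. It preserves $\deg F_0$ and the orders of contact just obtained. Thus $\deg\theta+\sum_jn'_j\ge N-N_0>\deg F_0$. \qed

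\end{document}
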